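# Banach spaces in which smooth functions have stable minima

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a separable Banach space with the approximation property, and let $r\ge2$ be an integer. We determine when some $C^r$ function on $X$ has a local minimizer which is stable, in the sense of Hyers, under $C^r$-small perturbations. If there is no such function, then every $C^r$ function on a bounded open subset of $X$ is a $C^r$-limit of functions without local minimizers. This happens for $L_p[0,1]$, $1\le p<\infty$, $p\ne2$, whereas $\ell_p$ admits stable minimizers exactly when $p$ is an even integer not exceeding $r$. We also characterize the bounded sets of weak sharp minimizers on whose closed neighborhood the minimum is still attained after every $C^r$-small perturbation.

**Keywords:** weak sharp minima, stability, Legendre forms, separating polynomials, Banach spaces.

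## 1. Introduction

We consider the unconstrained problem

$$P(f,U):\ \text{minimize } f(x) \text{ over } x\in U.$$

Throughout, $X$ is a real separable Banach space, $U\subset X$ is nonempty, bounded and open, $r\ge2$ is an integer, and $f\in C^r(U)$. A perturbation $h\in C^r(U)$ is measured by

$$\|h\|_r:=\max_{0\le k\le r}\ \sup_{x\in U}\|D^kh(x)\|.$$

We write $B(x,\varepsilon)$ for a closed ball, $d_W$ for the distance from a set $W$, and $W_\varepsilon:=\{x\mid d_W(x)\le\varepsilon\}$.

DEFINITION 1 (a) *A nonempty closed set $W$ is a* set of weak sharp minimizers of order $m\ge1$ *if $f$ has a constant value $f_W$ on $W$ and there are $\alpha,\varepsilon>0$ such that $W_\varepsilon\subset U$ and*

$$f(x)\ge f_W+\alpha\, d_W(x)^m\quad\text{for all }x\in W_\varepsilon. \tag{1}$$

(b) *A local minimizer $x_0$ of $f$ is* $r$-stable *if for every $\varepsilon>0$ there is $\delta>0$ such that $f+h$ has a local minimizer in $B(x_0,\varepsilon)$ whenever $\|h\|_r<\delta$.*

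For weak sharp minima, see Burke and Ferris (1993) and Studniarski and Ward (1999). Stability of the kind described in (b) was considered by Hyers (1978), who gave a sufficient condition for it in Banach spaces. In $\mathbb R^n$, Studniarski (1989) proved the stability of strict minimizers of order $m$ for nonsmooth constrained problems. Studniarski and Taha (2003) extended this to compact sets of weak sharp minimizers, and showed by an example that compactness cannot be omitted. Their proof minimizes the perturbed function over $W_\varepsilon$. In infinite dimensions this set is never compact, so it is natural to ask in which spaces stable minimizers exist at all.

Earlier results point in both directions. In Hilbert spaces, a classical substitute for compactness is that the Hessian be a Legendre form; see Bonnans and Shapiro (2000). Smooth variational principles produce minimizers for suitably chosen small perturbations; see Deville, Godefroy and Zizler (1993). On the other hand, Wachsmuth (2022) showed that a second-order sufficient condition in a constrained problem does not guarantee perturbed solutions. On infinite-dimensional spaces with separable dual, continuous functions can be uniformly approximated by smooth functions without critical points (Azagra and Cepedello Boiso, 2004; Azagra and Jiménez-Sevilla, 2007). On $c_0$, first derivatives can be approximated as well (García-Bravo, 2020). Such results cannot hold in general for second derivatives, because nondegenerate minimizers in Hilbert spaces persist.

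The aim of this paper is to answer the question for every $r\ge2$ and every separable space with the approximation property, in particular for every space with a Schauder basis. Theorem 3 gives the following alternative.

- If $X$ has a separating polynomial of degree at most $r$ and its norm satisfies inequality (7) below, then $r$-stable minimizers exist.
- Otherwise, all local minimizers of any $f\in C^r(U)$ can be removed at once by an arbitrarily $C^r$-small perturbation.

Thus, in $L_p[0,1]$ with $p\neq2$, no growth condition can make a minimizer of a $C^r$ function $r$-stable. On the way we prove a converse to the unconstrained smooth case of the theorem of Studniarski and Taha. The minimum over $W_\varepsilon$ is attained for all small perturbations if and only if $W$ is compact and a Legendre condition of order $r$ holds on $W$ (Theorem 1).

## 2. The case of a given set of minimizers

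Let $\mathcal P$ be the space of continuous polynomials on $X$ of degree at most $r$, normed by the supremum over $B(0,1)$, and let $\mathcal P_0:=\{Q\in\mathcal P\mid Q(0)=0\}$. On a bounded set, the homogeneous parts of $Q$ and their derivatives are bounded by a constant multiple of $\|Q\|$. We put

$$T_xf(y):=\sum_{k=1}^r\frac1{k!}D^kf(x)(y,\dots,y).$$

DEFINITION 2 *We call $P\in\mathcal P_0$ a* Legendre polynomial (of order $r$) *if $X$ is reflexive and there are $c,\rho>0$ such that*

$$\liminf_{j\to\infty}\big(P(y_j)-c\|y_j\|^r-c|Q(y_j)|\big)\ge0 \tag{2}$$

*for every weakly null sequence $(y_j)$ in $B(0,\rho)$ and every $Q\in\mathcal P_0$ with $\|Q\|\le1$.*

LEMMA 1 *Suppose that $T_{x_0}f$ is a Legendre polynomial. Then there are $\rho_0,\delta,c_0>0$ such that, if $g=f+h$ with $\|h\|_r\le\delta$, and $x_j\in B(x_0,\rho_0)$ converge weakly to $x$, then*

$$\liminf_{j\to\infty}\big(g(x_j)-g(x)-c_0\|x_j-x\|^r\big)\ge0. \tag{3}$$

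*Proof.* Let $P:=T_{x_0}f$ and $y_j:=x_j-x$. The derivatives of $f$ are continuous at $x_0$. Hence, for small $\rho_0\le\rho/2$ and $\delta$, we have $\|T_xg-P\|\le c$ and, by Taylor's formula,

$$|g(x_j)-g(x)-T_xg(y_j)|\le (c/2)\|y_j\|^r.$$

Applying (2) to $Q:=(T_xg-P)/c$, we get (3) with $c_0=c/2$. ∎

For a ball $B$, let $B'$ be the concentric ball of half the radius. By separability, we can fix closed balls $B_1,B_2,\ldots\subset U$ with two properties. First, $f$ and its derivatives up to order $r$ are bounded on each $B_i$. Second, for every $x\in U$ and every neighborhood $V$ of $x$ there is $i$ with $x\in B_i'$ and $B_i\subset V$.

LEMMA 2 *Suppose that $f-x^*$ has a local minimizer in $U$ for every sufficiently small $x^*\in X^*$. Then there are $K>1$ and a $C^r$ function $b:X\to[0,1]$, with bounded derivatives up to order $r$, which equals $1$ on $B(0,1)$ and $0$ outside $B(0,K)$. Moreover, $X$ is reflexive.*

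*Proof.* Let $E_i$ be the set of all $x^*$ such that $f-x^*$ attains its minimum over $B_i$ at a point of $B_i'$. By Baire's theorem, the closure of some $E_i$ contains a ball $B(x_0^*,\eta)$. We may assume that $B_i=B(0,R)$. The function $\varphi(x^*):=\sup_{B_i}(x^*-f)$ satisfies

$$\varphi(x^*)\le\varphi(x_0^*)+\|x^*-x_0^*\|R/2$$

for $x^*\in E_i$ and, by continuity, for all $x^*\in B(x_0^*,\eta)$. Taking the supremum over this ball, we obtain

$$u(x):=f(x)-x_0^*(x)+\varphi(x_0^*)\ge\eta(\|x\|-R/2)\quad\text{for }x\in B_i.$$

Also $\inf_{B_i}u=0$. Take a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\eta R/8]$ and to $0$ on $[\eta R/4,\infty)$. Then $\psi\circ u$ vanishes for $\|x\|\ge3R/4$ and equals $1$ on a nonempty open set. Extending it by zero, translating and dilating, we get $b$.

A space admitting a nonzero function with bounded support and Lipschitzian derivative is reflexive; see Deville, Godefroy and Zizler (1993, Section V.3). ∎

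When such a function $b$ exists, we put $b_{z,\theta}(x):=b(K(x-z)/\theta)$. It equals $1$ on $B(z,\theta/K)$ and vanishes outside $B(z,\theta)$. If $0<\theta\le1$, $|t_j|\le1$, and the points $x_j$ have mutual distances at least $3\theta$, then $\sum_jt_jb_{x_j,\theta}$ is of class $C^r$ and

$$\Big\|\sum_jt_jb_{x_j,\theta}\Big\|_r\le C\theta^{-r}, \tag{4}$$

where $C$ depends only on $b$ and $r$.

We shall use the following inequality of Simons (1972). Let $(u_N)$ be a uniformly bounded sequence of functions on a set $A$. Suppose that $\sum\lambda_Nu_N$ attains its infimum on $A$ whenever $\lambda_N\ge0$ and $\sum\lambda_N=1$. Then

$$\inf_{A}\,\liminf_{N\to\infty}u_N\le\sup\Big\{\inf_Au\ \Big|\ u\in\operatorname{co}\{u_1,u_2,\dots\}\Big\}. \tag{5}$$

The idea of deducing compactness from attainment goes back to James' theorem; for linear perturbations of a function, compare Orihuela and Ruiz Galán (2012).

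LEMMA 3 *Let $X$ have the approximation property and admit a function $b$ as in Lemma 2. Let $A\subset U$, and let $x_0\in\operatorname{int}A$ minimize $f$ over $A$. Suppose that, for some $\delta>0$, the function $f+h$ attains its infimum over $A$ whenever $\|h\|_r\le\delta$. Then $T_{x_0}f$ is a Legendre polynomial.*

*Proof.* We may assume that $x_0=0$ and $f(0)=0$. Since $X$ is separable and reflexive and has the approximation property, there are finite-rank operators $R_N$ with $\|R_N\|\le1$ and $R_Nx\to x$ for all $x$; see Lindenstrauss and Tzafriri (1977, Theorem 1.e.15). Choose $\rho\le1$ with $B(0,\rho)\subset A$. We show that (2) holds with $f$ in place of $P$, for a constant $c$ specified below.

Suppose that it fails for some $(y_j)$ and $Q$. After passing to a subsequence and possibly changing the sign of $Q$, we have

$$\|y_j\|\to a,\qquad Q(y_j)\to q\ge0,\qquad f(y_j)\to v<c(a^r+q).$$

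Since $v\ge0$, we must have $a>0$. Since $\liminf_j\|y_j-y_i\|\ge\|y_i\|$, we may also assume that the $y_j$ have mutual distances at least $a/2$. Define

$$h_N(x):=-c\,Q(x-R_Nx)-c\,a^r\sum_{j\ge N}b_{y_j,a/6}(x).$$

By (4), $\|h_N\|_r\le C_1c$, where $C_1$ depends only on $b$, $r$ and $U$. We take $c:=\delta/C_1$.

The functions $h_N$ tend to $0$ pointwise. For fixed $N$, we have $R_Ny_j\to0$, and therefore $h_N(y_j)\to-c(q+a^r)$.

Put $u_N:=\min\{f,3\delta\}+h_N$ on $A$. If $\|h\|_r\le\delta$, then $f+h$ and $\min\{f,3\delta\}+h$ have the same minimizers over $A$. Hence (5) applies. Its left side is $0$. Evaluation along $(y_j)$ shows that its right side is at most $v-c(q+a^r)<0$, a contradiction.

Finally, $f(y)-T_0f(y)=o(\|y\|^r)$. Thus (2) holds for $T_0f$, with $c/2$ and a smaller $\rho$. ∎

THEOREM 1 *Let $X$ have the approximation property, and let $W$ and $\varepsilon$ be as in Definition 1*(a)*. The following conditions are equivalent:*

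(a) *there is $\delta>0$ such that $f+h$ attains its infimum over $W_\varepsilon$ whenever $\|h\|_r\le\delta$;*

(b) *$W$ is compact, and $T_xf$ is a Legendre polynomial for every $x\in W$.*

*The minimizers in* (a) *satisfy $d_W(x)\le(2\|h\|_r/\alpha)^{1/m}$, so for small $h$ they are local solutions of $P(f+h,U)$.*

*Proof.* By (1), every minimizing sequence $(x_j)$ of $f+h$ on $W_\varepsilon$ satisfies $\limsup\alpha\,d_W(x_j)^m\le2\|h\|_r$. This proves the last assertion.

Assume (b). Cover $W$ by the interiors of finitely many balls given by Lemma 1, each contained in $W_\varepsilon$. For small $h$, a minimizing sequence has a subsequence which lies in one of these balls and converges weakly. By (3), the limit is a minimizer.

Assume (a). Since $U$ is bounded, small linear functionals are admissible perturbations, so Lemma 2 provides $b$. Lemma 3 then gives the Legendre condition on $W$. If $W$ is not compact, it contains points $x_j$ with mutual distances at least $3\theta$ for some $\theta\in(0,1]$. For $s>0$, the infimum of $f-s\sum_j(1-1/j)b_{x_j,\theta}$ over $W_\varepsilon$ equals $f_W-s$ and is not attained. By (4), this contradicts (a) when $s$ is small. ∎

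REMARK 1 In a Hilbert space, $T_xf$ is a Legendre polynomial if and only if there is $c>0$ such that $\liminf(D^2f(x)(y_j,y_j)-c\|y_j\|^2)\ge0$ for all weakly null sequences. For necessity, apply (2) to $Q=\|\cdot\|^2$ and the sequence $(ty_j)$, divide by $t^2$, and let $t\to0$. For sufficiency, note that linear terms tend to zero along $(y_j)$ and that terms of degree at least three are $O(\rho\|y_j\|^2)$. Thus Definition 2 reduces there to the usual Legendre condition on the Hessian.

## 3. Removal of all local minimizers

When there is no Legendre polynomial, Lemma 3 lets us destroy an interior minimizer over one ball. However, non-attainment is not an open property, and a perturbation made for a second ball may create a minimizer over the first. We shall now show how to treat all the balls $B_i$ together. We adopt the convention $\inf\emptyset=+\infty$.

Let $g$ be bounded on a closed ball $B\subset U$. We say that $g$ *escapes on $B$ with radius $c>0$* if no minimizing sequence of $g$ on $B$ lies in a ball of radius $c$, that is,

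$$\inf_{B\cap B(z,c)}g>\inf_Bg\quad\text{for every }z\in X. \tag{6}$$

In this case one can choose, term by term, a minimizing sequence with mutual distances greater than $c$.

We call $B$ *settled* for $g$ if either $g$ escapes on $B$ with some radius, or no minimizing sequence of $g$ on $B$ lies in $B'$.

LEMMA 4 *Let $g$ be bounded on the balls $A_1,\dots,A_k$. Let $V_1,V_2,\dots$ be disjoint sets, and let $b_j\ge0$ be uniformly bounded functions, with $b_j=0$ outside $V_j$. Put*

$$\mu_i:=\inf_{A_i}g,\qquad a_{ij}:=\inf_{A_i\cap V_j}(g-b_j),\qquad\lambda_i:=\liminf_{j\to\infty}a_{ij}.$$

*Then there are $t_j\in[0,1]$ such that $\widetilde g:=g-\sum_jt_jb_j$ has the following properties:*

(a) *if $\lambda_i<\mu_i$, then for every $N$, each minimizing sequence of $\widetilde g$ on $A_i$ eventually lies in $\bigcup_{j\ge N}V_j$;*

(b) *if $\lambda_i>\mu_i$, then each minimizing sequence of $\widetilde g$ on $A_i$ is also minimizing for $g$.*

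*Proof.* On $A_i\cap V_j$, whenever this set is nonempty, we have $\widetilde g\ge(1-t_j)\mu_i+t_ja_{ij}$. For the indices $i$ in (a), we have $\max\{\lambda_i-a_{ij},0\}\to0$. Hence we can choose $t_j\to1$ so slowly that this lower bound exceeds $\lambda_i$ for all such $i$ and all $j$. This remains true if finitely many $t_j$ are replaced by $0$.

For $i$ as in (a), it follows from $t_j\to1$ that $\inf_{A_i}\widetilde g\le\lambda_i$. The infimum over each $A_i\cap V_j$ is greater than $\lambda_i$, and outside the sets $V_j$ we have $\widetilde g\ge\mu_i>\lambda_i$. This proves (a).

For the indices in (b), there is $\gamma>0$ such that $a_{ij}>\mu_i+\gamma$ for all but finitely many $j$. Put $t_j=0$ for the exceptional $j$. Then at each point of $A_i$ either $\widetilde g=g$ or $g\ge\widetilde g>\mu_i+\gamma$. This proves (b). ∎

If the sets $V_j$ have mutual distances at least $\theta$, then in case (a) the function $\widetilde g$ escapes on $A_i$ with radius $\theta/3$.

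LEMMA 5 *Let $X$ have the approximation property, admit a function $b$ as in Lemma 2, and admit no Legendre polynomial. Let $g\in C^r(U)$ be bounded on closed balls $A_1,\dots,A_k,B\subset U$, where $k\ge0$, and let $g$ escape on each $A_i$ with radius $c_i$. Let $0<c_i'<c_i$ and $\eta>0$. Then there is $\widetilde g$ with $\|\widetilde g-g\|_r<\eta$ such that $B$ is settled for $\widetilde g$, and $\widetilde g$ escapes on each $A_i$ with radius $c_i'$.*

*Proof.* First let $k=0$. We may assume that some minimizing sequence of $g$ on $B$ lies in $B'$. If it has a convergent subsequence, then $g$ has a minimizer in $\operatorname{int}B$. By Lemma 3, there are then arbitrarily small perturbations of $g$ which do not attain their infimum over $B$.

In either case, after an arbitrarily small change, $g$ has a minimizing sequence on $B$ with no convergent subsequence. We extract a subsequence $(x_j)$ with mutual distances at least $3\theta$ for some $\theta\in(0,1]$. Lemma 4(a), applied to $b_j:=s\,b_{x_j,\theta}$ and $V_j:=B(x_j,\theta)$ with small $s>0$, gives the required function.

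Now let $k\ge1$. Choose $\theta\in(0,1]$ with $6\theta<c_i$ and $c_i'+2\theta\le c_i$ for all $i$. For each $l\le k$, take a minimizing sequence $\xi_l$ of $g$ on $A_l$ with mutual distances greater than $c_l$. By passing to subsequences, we arrange that:

(i) all terms of all the sequences $\xi_l$ have mutual distances at least $3\theta$;

(ii) for each pair $(l,i)$, either $\xi_l$ lies in some ball $B(z_{li},c_i'+\theta)$, or no ball of this radius contains infinitely many terms of $\xi_l$.

To get (i), select terms from the sequences in turn; a selected point excludes at most one term of each sequence. Property (ii) requires finitely many further extractions.

By (6), there is $\gamma>0$ such that

$$g\ge\inf_{A_i}g+\gamma\quad\text{on }A_i\cap B(z_{li},c_i)$$

whenever $z_{li}$ is defined. Enumerate all the selected terms as $(x_j)$. Fix $s\in(0,\gamma/3)$ so small that $2sC(\theta/K)^{-r}<\eta/2$, with $C$ as in (4).

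By the case $k=0$, there is $g_1$ with $\|g_1-g\|_r<\min\{s/3,\eta/2\}$ for which $B$ is settled. We shall apply Lemma 4 to $g_1$ and the balls $A_1,\dots,A_k,B$. Denote the numbers belonging to $B$ by $\lambda$ and $\mu$. Consider first

$$b_j:=s\,b_{x_j,\theta/K},\qquad V_j:=B(x_j,\theta/K).$$

If this choice gives $\lambda>\mu$, we keep it. Otherwise we take

$$b_j:=2s\,b_{x_j,\theta},\qquad V_j:=B(x_j,\theta).$$

The new $b_j$ exceeds the old one by at least $s$ on the old $V_j$, so the second choice gives $\lambda\le\mu-s$. With either choice,

$$\lambda_i\le\inf_{A_i}g+s/3-s<\inf_{A_i}g_1\quad\text{for }i\le k.$$

Let $\widetilde g$ be given by Lemma 4. Then $\|\widetilde g-g\|_r<\eta$. The ball $B$ is settled for $\widetilde g$, by Lemma 4(b) for the first choice and by Lemma 4(a) for the second.

Suppose that a minimizing sequence $(v_n)$ of $\widetilde g$ on $A_i$ lies in a ball $B(z,c_i')$. By Lemma 4(a), we may assume that the $v_n$ lie in distinct sets $V_j$ whose centers all belong to one sequence $\xi_l$. These centers lie in $B(z,c_i'+\theta)$, so the first alternative in (ii) holds. Hence $v_n\in B(z_{li},c_i)$, and

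$$\widetilde g(v_n)\ge\inf_{A_i}g+\gamma-s/3-2s>\inf_{A_i}g+2s/3.$$

This is impossible, because $\inf_{A_i}\widetilde g\le\inf_{A_i}g+s/3$. ∎

THEOREM 2 *Let $X$ have the approximation property and admit no Legendre polynomial of order $r$. Then, for every $f\in C^r(U)$ and $\delta>0$, there is $h$ with $\|h\|_r<\delta$ such that $f+h$ has no local minimizer in $U$.*

*Proof.* If no linear $h$ has this property, Lemma 2 provides the function $b$. Let $(z_l)$ be dense in $X$. Starting from $g_0:=f$, we use Lemma 5 to construct functions $g_k$ such that $B_k$ is settled for $g_k$.

Call the index $k$ *ordinary* if $\inf_{B_k'}g_k>\inf_{B_k}g_k$. Otherwise $g_k$ escapes on $B_k$ with some radius, which we denote by $2c_k$. By Lemma 5, we can choose $g_k$ arbitrarily close to $g_{k-1}$ and so that, for each non-ordinary $i<k$, it still escapes on $B_i$ with a radius greater than $c_i$.

At stage $k$ we record the inequalities

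$$\inf_{B_i\cap B(z_l,c_i)}g_k>\inf_{B_i}g_k\qquad(i,l\le k,\ i\text{ not ordinary}).$$

If $k$ is ordinary, we also record its defining inequality. These finitely many strict inequalities survive a uniform change of $g_k$ by less than some $\eta_k>0$. We require all later corrections to have total norm less than $\eta_k$, and all corrections together to have total norm less than $\delta$.

The limit $g=f+h$ belongs to $C^r(U)$ and satisfies every recorded inequality. If $i$ is ordinary, no point of $B_i'$ minimizes $g$ over $B_i$. If $i$ is not ordinary, no point at all does so, because the balls $B(z_l,c_i)$ cover $X$. But a local minimizer of $g$ would lie in some $B_i'$ and minimize $g$ over $B_i$. ∎

## 4. Spaces admitting stable minimizers

A polynomial $S$ is called *separating* if $S(0)=0$ and $S\ge1$ on the unit sphere.

LEMMA 6 *If $X$ admits a Legendre polynomial of order $r$, then $\mathcal P$ contains a separating polynomial and a polynomial with an $r$-stable minimizer.*

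*Proof.* Let $P$ be a Legendre polynomial. Apply Lemma 1 to $P$ at $0$, with $U$ the open unit ball, and put $B:=B(0,\rho_0)$. Let $(\varphi_i)$ be dense in the unit ball of the separable space $X^*$.

For some $n$, the polynomial $S_n:=P+n\sum_{i\le n}\varphi_i^2$ has a positive infimum on the boundary of $B$. Indeed, otherwise there are boundary points $y_n$ with $S_n(y_n)\le1/n$. They form a weakly null sequence with $\limsup P(y_n)\le0$, contrary to (2). Rescaling $S_n$ gives a separating polynomial.

Weakly sequentially continuous summands do not affect (3). Hence $S_n$ attains its minimum over $B$ at some point $x_0$, which is interior because $S_n(0)=0$. The polynomial

$$f(x):=S_n(x)+\sum_i2^{-i}\varphi_i(x-x_0)^2$$

has $x_0$ as its only minimizer over $B$. By (3), every minimizing sequence of $f$ on $B$ converges to $x_0$ in norm. Again by (3), for small $h$ the function $f+h$ has a minimizer $x_h$ over $B$. Since $f(x_h)\le f(x_0)+2\|h\|_r$, we have $x_h\to x_0$ as $\|h\|_r\to0$. ∎

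We now express the existence of a Legendre polynomial through the norm of $X$. We use the convolution of types of Krivine and Maurey (1981), written in terms of ultrafilters.

Let $\mathcal T$ be the set of ultrafilters on $X$ which contain a bounded set and converge weakly to $0$. For $\tau\in\mathcal T$, write $\tau(F)$ for the limit of a function $F$ along $\tau$, and put $|\tau|:=\tau(\|\cdot\|)$. The formula

$$(\sigma*\tau)(F):=\lim_{x\to\sigma}\,\lim_{y\to\tau}F(x+y)$$

defines an associative operation on $\mathcal T$. Let $\tau^{*n}$ denote the $n$-th power. Consider the following condition: there is $C_0$ such that

$$\min_{1\le i\le n}|\tau_i^{*n}|\le C_0\,|\tau_1*\cdots*\tau_n|\quad\text{for all }n\text{ and }\tau_1,\dots,\tau_n\in\mathcal T. \tag{7}$$

Informally, given $n$ weakly null sequences, (7) compares a sum of $n$ remote terms of one sequence with a sum containing one remote term of each.

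LEMMA 7 *The space $X$ admits a Legendre polynomial of order $r$ if and only if it has a separating polynomial of degree at most $r$ and satisfies* (7).

*Proof.* By Lemma 6, we may assume in both directions that there is a separating $S\in\mathcal P$. On the unit ball, compose $S$ with a smooth function equal to $1$ at $0$ and to $0$ on $[1/2,\infty)$, and extend by zero. As in Lemma 2, it follows that $X$ is reflexive.

Define operators on $\mathcal P$ by $(A_\tau Q)(x):=\tau(Q(x+\cdot))$, and put $\nu(\tau):=\|A_\tau-I\|$. Then $A_{\sigma*\tau}=A_\sigma A_\tau$. Since $(A_\tau Q-Q)(x)=\tau(T_xQ)$, the number $\nu(\tau)$ is comparable to

$$\sup\{|\tau(Q)|\mid Q\in\mathcal P_0,\ \|Q\|\le1\},$$

with constants depending only on $r$. For each $x$, one of the homogeneous parts $S_k$ of $S$ satisfies $|S_k(x)|\ge\|x\|^k/r$. Consequently, for some constant $C_1$,

$$C_1^{-1}\min\{1,|\tau|^r\}\le\nu(\tau)\le C_1|\tau|(1+|\tau|)^r. \tag{8}$$

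The weak topology is metrizable on bounded sets. Hence the $\tau$-limits of finitely many polynomials and of the norm are also their limits along one weakly null sequence. Conversely, every weakly null sequence gives an element of $\mathcal T$. It follows that $P\in\mathcal P_0$ is a Legendre polynomial if and only if, for some $c,\rho>0$,

$$\tau(P)\ge c\,\nu(\tau)\quad\text{whenever }|\tau|\le\rho. \tag{9}$$

*Necessity.* Let $P$ satisfy (9). Put $\pi_i:=\tau_1*\cdots*\tau_i$, and suppose that $|\pi_n|\le\rho_1$, where $\rho_1$ is small. By weak lower semicontinuity of the norm, $|\pi_i|\le\rho_1$ for all $i$, and so $|\tau_i|\le2\rho_1$.

For $\|x\|\le2\rho_1$ we have $\|T_xP-P\|=O(\rho_1)$, and hence $\tau_i(T_xP)\ge(c/2)\nu(\tau_i)$. Taking the limit in $x$ along $\pi_{i-1}$ (with $x=0$ for $i=1$) and summing, we get

$$(c/2)\sum_{i=1}^n\nu(\tau_i)\le\pi_n(P)=O(\rho_1).$$

Thus $n\nu(\tau_i)=O(\rho_1)$ for some $i$, and then $\nu(\tau_i^{*n})\le e^{n\nu(\tau_i)}-1=O(\rho_1)$. The constants do not depend on $n$. By (8), we can fix $\rho_1$ so that this implies $|\tau_i^{*n}|\le1$. Since both sides of (7) are homogeneous under dilations of $X$, (7) holds with $C_0=1/\rho_1$.

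*Sufficiency.* Suppose that (7) holds and that there is no Legendre polynomial. We claim that for every nonzero $Q\in\mathcal P$ and $a\in(0,1/8]$ there is $\sigma\in\mathcal T$ with

$$a/2\le\nu(\sigma)\le3a,\qquad\sigma(Q)-Q(0)\le5a^2\|Q\|. \tag{10}$$

Since $Q-Q(0)$ fails (9), for each $\eta>0$ there is $\tau$ with $|\tau|\le\eta$ and $\tau(Q)-Q(0)<\eta\,\nu(\tau)$. In particular, $\nu(\tau)>0$. For small $\eta$, (8) allows us to choose an integer $k$ with $a\le k\nu(\tau)\le2a$. For $\sigma:=\tau^{*k}$, the binomial formula gives

$$\|A_\sigma-I-k(A_\tau-I)\|\le e^{2a}-1-2a\le4a^2.$$

This implies (10) if $\eta$ is small enough.

Fix $M>0$, let $n$ be large, and put $a:=M/n$. Starting from $Q_0:=S$, choose $\sigma_l$ by (10) for $Q=Q_{l-1}$, and put $Q_l:=A_{\sigma_l}Q_{l-1}$ for $l=1,\dots,n$. Then $0<\|Q_l\|\le e^{3M}\|S\|$. For $\omega_l:=\sigma_l*\cdots*\sigma_1$ we obtain

$$\omega_l(S)=Q_l(0)\le5M^2e^{3M}\|S\|/n.$$

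For large $n$ the right side is less than $1/2$, whereas $S\ge1/2$ on a shell of fixed width around the unit sphere. The numbers $|\omega_l|$ start from $|\sigma_1|$ and change by at most $|\sigma_l|$ at each step.By (8) and (10), $\max_l|\sigma_l|\to0$ as $n\to\infty$. So, for large $n$, the numbers $|\omega_l|$ cannot cross the shell, and $|\omega_n|<1$.

By (7), some $\sigma=\sigma_l$ satisfies $|\sigma^{*n}|\le C_0$. The operators $A_\tau-I$ lower degrees, so $(A_\tau-I)^{r+1}=0$. We may therefore define

$$\log A_\tau:=\sum_{k=1}^r\frac{(-1)^{k+1}}k(A_\tau-I)^k,$$

and we have $\log A_{\sigma^{*n}}=n\log A_\sigma$. By (8), the left side has norm bounded independently of $M$ and $n$. Since $\nu(\sigma)\le1/2$, the right side has norm at least $n\nu(\sigma)/2\ge M/4$. For large $M$ this is a contradiction. ∎

THEOREM 3 *Let $X$ be a separable Banach space with the approximation property, and let $r\ge2$. The following conditions are equivalent:*

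(a) *some $C^r$ function on a bounded open subset of $X$ has an $r$-stable local minimizer;*

(b) *there are a bounded open set $U$, a function $f\in C^r(U)$ and $\delta>0$ such that $f+h$ has a local minimizer somewhere in $U$ whenever $\|h\|_r<\delta$;*

(c) *$X$ admits a Legendre polynomial of order $r$;*

(d) *$X$ has a separating polynomial of degree at most $r$ and satisfies* (7).

*Proof.* Clearly (a) implies (b). Theorem 2 shows that (b) implies (c), and Lemma 6 shows that (c) implies (a). Conditions (c) and (d) are equivalent by Lemma 7. ∎

COROLLARY 1 *Let $1\le p<\infty$. The conditions of Theorem 3:*

(a) *hold for $\ell_p$ if and only if $p$ is an even integer and $p\le r$;*

(b) *hold for $L_p[0,1]$, or for the Sobolev space $W^{1,p}(0,1)$, if and only if $p=2$;*

(c) *hold for $r\in\{2,3\}$ if and only if $X$ is isomorphic to a Hilbert space;*

(d) *hold for a closed subspace $X$ of $L_p[0,1]$ with the approximation property, where $p$ is even and $4\le p\le r$, if and only if $X$ embeds isomorphically into $\ell_p\oplus\ell_2$.*

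*Proof.* The existence of a Legendre polynomial is invariant under isomorphisms. By Lemma 7, which does not use the approximation property, it passes to closed subspaces.

(a) In $\ell_p$ we have $\tau(\|x+\cdot\|^p)=\|x\|^p+|\tau|^p$, so (7) holds with $C_0=1$. A separating polynomial exists only for even $p$ (Kurzweil, 1954). Its degree is at least $p$, because polynomials of lower degree on $\ell_p$ are weakly sequentially continuous (Pełczyński, 1957). For even $p$, the polynomial $\|x\|^p$ is separating.

(b) The two spaces are isomorphic, and the case $p=2$ is contained in (a). If $p<2$, then $L_p$ contains $\ell_p$, which is excluded by (a). If $p>2$, then by Khintchine's inequality $L_p$ contains an isomorphic copy of $\ell_p(\ell_2)$. In that space let $\tau_i$ be a free ultrafilter on the unit vectors of the $i$-th copy of $\ell_2$. Then $|\tau_i^{*n}|=n^{1/2}$ and $|\tau_1*\cdots*\tau_n|=n^{1/p}$, so (7) fails.

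(c) If $S$ is separating and has degree at most three, then $(S(x)+S(-x))/2$ is a quadratic form equivalent to $\|x\|^2$. The converse follows from Remark 1.

(d) Haydon, Odell and Schlumprecht (2011) proved that a subspace of $L_p$, $2<p<\infty$, either embeds into $\ell_p\oplus\ell_2$ or contains an isomorphic copy of $\ell_p(\ell_2)$. In the second case the conditions fail, as in (b). It remains to verify them for $\ell_p\oplus\ell_2$, with the maximum norm.

The polynomial $\|u\|_p^p+\|v\|_2^2$ is separating. Let $a_i$ and $a_i'$ be the $\tau_i$-limits of $\|u\|_p^p$ and $\|v\|_2^2$. Both quantities are additive under convolution. Some $i\le n$ satisfies both $na_i\le3\sum_la_l$ and $na_i'\le3\sum_la_l'$, and this gives (7). ∎

EXAMPLE 1 The function $f(x)=\|x\|^4$ is a polynomial on each of $\ell_4$, $L_2[0,1]$ and $L_4[0,1]$, and it satisfies (1) with $W=\{0\}$ and $m=4$. Let $r\ge4$.

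On $\ell_4$, the minimizer is $r$-stable. More generally, let $m\le r$ be even, and let $W$ be a compact set of weak sharp minimizers of order $m$ of any $C^r$ function on $\ell_m$. Take $x\in W$ and a small weakly null sequence with $\|y_j\|\to a$. Then $\liminf d_W(x+y_j)\ge a$, while $\limsup|Q(y_j)|=O(a^m)$ uniformly for $Q\in\mathcal P_0$ with $\|Q\|\le1$. So (1) and Taylor's formula give (2) for $T_xf$, and Theorem 1 applies.

On $L_2[0,1]$, the minimizer is not $r$-stable. For $\eta>0$, the only critical point of $\|x\|^4-\eta\int_0^1t\,x(t)^2dt$ is $0$, and it is not a local minimizer. Other functions on this space do have stable minimizers.

On $L_4[0,1]$, Corollary 1 shows that neither $f$ nor any other $C^r$ function has an $r$-stable minimizer.

REMARK 2 (a) The approximation property was used only to obtain the term $|Q(y_j)|$ in Lemma 3. Without it, the same proofs show that condition (b) of Theorem 3 yields a polynomial satisfying (2) with $Q=0$, and hence a separating polynomial of degree at most $r$. In particular, Corollary 1(c) holds for all separable Banach spaces.

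(b) Theorem 1 characterizes attainment of the minimum over $W_\varepsilon$. For $W=\{x_0\}$, this implies that $x_0$ is $r$-stable. In a space which admits Legendre polynomials, we do not claim that the Legendre condition holds at every $r$-stable minimizer.
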